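# Sharp limits for inner approximations of the completely positive cone on random instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouveia, Pong and Saee approximate the completely positive cone from the inside by second-order cones attached to a graph in the simplex. They test their schemes on random programs with a Wishart objective and Gaussian constraints. We determine how well such schemes can do on these programs when the number of constraints is fixed and the matrix order $n$ tends to infinity. With high probability, the optimal value for right-hand side $b$ is $(\varphi^{-5/2}+o(1))\sqrt n\,\|b\|$, where $\varphi$ is the golden ratio. To come within a constant factor of it, a problem-independent graph needs exponentially many vertices. A scheme that starts from the vertices of the simplex and places new vertices on edges needs $\Omega(n)$ new vertices. For $1\ll k\ll n$, their forgetfulness scheme reaches the value $(1+o(1))\,n\|b\|/\sqrt{2k\log(n/k)}$ in $k$ iterations. For one constraint, no rule that adds $k$ vertices on edges to the same starting graph is asymptotically better. Finally, the doubly nonnegative bound, against which the schemes were measured, is below the optimal value by a factor of exact order $(n/\log n)^{3/10}$. Hence no inner approximation can keep the reported relative gap bounded.

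## 1 Introduction

A completely positive program minimizes a linear function over an affine section of the cone $\mathcal{CP}^n$ generated by the matrices $xx^T$ with $x\ge0$. These programs encode hard quadratic and combinatorial problems [5], so in practice $\mathcal{CP}^n$ is replaced by a tractable cone. For a closed convex cone $\mathcal K$ of positive semidefinite matrices, we write
$$
v(\mathcal K,b):=\inf\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ i=1,\dots,m,\ \ X\in\mathcal K\}.\tag{1.1}
$$
The true value is $v_p(b):=v(\mathcal{CP}^n,b)$. The cone $\mathcal{DN}^n$ of doubly nonnegative matrices gives the standard lower bound $v_{dn}(b):=v(\mathcal{DN}^n,b)$.

Upper bounds come from inner approximations. Polyhedral ones were studied in [4, 21] and semidefinite ones in [16]. Gouveia, Pong and Saee [13] introduced a family of second-order cone programming (SOCP) approximations. They draw a graph $G$ in the simplex, with the rows of a matrix $U$ as its vertices. Their cone $\mathrm{SDD}^G_+(U)$ is generated by the matrices $xx^T$ with $x$ on an edge of $G$. The graph is either fixed in advance or refined using the solutions already found.

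Their main test family [13, Section 5.1] is
$$
C=M^TM,\qquad A_i=(M_i+M_i^T)/2,\tag{1.2}
$$
where $M,M_1,\dots,M_m$ are independent $n\times n$ matrices with i.i.d. standard normal entries. A *forgetfulness scheme* performed best on this family. It was usually monotone, but no guarantee was proved for it. Since $v_p$ was unknown, the schemes were scored by their relative gap to $v_{dn}$. For the forgetfulness scheme this gap was 1–2% at $n=10$ and 15–30% at $n=25$. The authors could not tell how much of it was due to their approximation and how much to $v_{dn}$.

In this paper we determine these quantities for fixed $m$ and $n\to\infty$. With $\varphi=(1+\sqrt5)/2$, the following hold with high probability, simultaneously for all $b\ne0$.

| Cone or scheme | Value divided by $\lVert b\rVert$ | Range |
|---|---|---|
| best problem-independent polyhedral cone, $t$ points | $(1+o(1))\,n/\sqrt{2\log t}$ | $t\ge n$, $\log t=o(n)$ |
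| best problem-independent graph, $t$ vertices | $(1+o(1))\,n/(2\sqrt{\log t})$ | $t\ge n$, $\log t=o(n)$ |
| forgetfulness scheme, $k$ iterations | $(1+o(1))\,n/\sqrt{2k\log(n/k)}$ | $k\to\infty$, $k=o(n)$ |
| $\mathcal{CP}^n$ | $(\varphi^{-5/2}+o(1))\sqrt n$ | |
| $\mathcal{DN}^n$ | $\Theta(n^{1/5}(\log n)^{3/10})$ | |

Thus edges improve on a uniform polyhedral scheme only by a factor $\sqrt2$, while adaptivity gives an exponential saving. The forgetfulness scheme is within a constant factor of $v_p$ after $O(n)$ SOCPs with at most $n+m$ vertices each. A uniform scheme needs $e^{\Omega(n)}$ vertices to do the same. No other way of subdividing edges, from the same starting graph, can reduce the number of new vertices to $o(n)$. On the other hand, a bounded number of vertices, computed by an iteration that is not confined to edges, gives a factor $1+\varepsilon$. The last two rows show that even an exact solver would report a relative gap of order $(n/\log n)^{3/10}$.

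The closest earlier work concerns nonnegative principal component analysis, which corresponds to $m=1$ and $C=I$. Montanari and Richard [18] found its value by combining a Gaussian comparison with message passing. Section 2 follows their strategy and uses the conditioning method of [2, 3]. Bandeira, Kunisky and Wein [1] showed that the doubly nonnegative relaxation of that problem is off by the constant factor $\sqrt2$. We borrow their feasible point, a projector plus a multiple of the all-ones matrix. For (1.2) the gap diverges, and its exact order requires a matching dual certificate. Polynomial gaps on random inputs are familiar from the Lovász number [14], whereas the doubly nonnegative relaxation is typically exact for several classes of random standard quadratic programs [7].

Section 3 is related to [6], where the largest eigenvalue over all very small principal submatrices of a Gaussian matrix is determined. The forgetfulness scheme resembles greedy methods for sparse principal components [9] and for large submatrices [11]. The incremental procedure of [11] misses its optimum by a constant factor, while here the leading constant is attained.

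Our results are asymptotic and do not apportion the gaps observed at $n=10$ or $25$; see [1] for how slowly such limits can set in. We also do not prove that the forgetfulness scheme converges to $v_p$.

Section 2 computes $v_p$. Sections 3 and 4 treat uniform and problem-dependent schemes, respectively, and Section 5 treats the relative gap.

### 1.1 Notation and blanket assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $E$ for the all-ones matrix, $e_i$ for the coordinate vectors and $x_+$ for the entrywise positive part of $x$. A $\zeta$-net of a sphere is a finite subset within distance $\zeta$ of every point. The letters $c,\kappa$ denote positive constants that depend at most on $m$ and may change from line to line.

The following **blanket assumptions** are in force.

**A1.** The matrices $C,A_1,\dots,A_m$ are given by (1.2). In particular, $C\succ0$ almost surely.

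**A2.** The number $m\ge1$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

The vector $b\neq0$ is arbitrary and may depend on the matrices, as it does in [13].

Put $A(y)=\sum_iy_iA_i$. For a unit vector $y$, the matrix $A(y)$ is a *standard symmetric Gaussian matrix*: $\operatorname{tr}(A(y)X)\sim N(0,\|X\|_F^2)$ for each symmetric $X$. We use Gaussian concentration and the following facts [10, 12].

- The largest eigenvalue of a standard symmetric Gaussian matrix of order $p$ exceeds $\sqrt{2p}+\tau$ with probability at most $e^{-\tau^2/2}$.
- For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+\tau$ of $\sqrt n$, except with probability $2e^{-\tau^2/2}$.
- (Gordon) Let $X_{x,u}$ and $Y_{x,u}$ be centered Gaussian processes. Suppose the increments of $X$ have variance at most that of the corresponding increments of $Y$, with equality when the first indices agree. Then $\mathbb E\min_x\max_uX_{x,u}\ge\mathbb E\min_x\max_uY_{x,u}$. The case of a single $u$ is the Sudakov–Fernique inequality.

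## 2 The optimal value of a random instance

We first reduce (1.1) to one constraint. Define
$$
h_{\mathcal K}(y):=\max\{\operatorname{tr}(A(y)X):\ X\in\mathcal K,\ \operatorname{tr}(CX)\le1\}.
$$

**Lemma 1.** *Let $Y$ be a $\zeta$-net of the unit sphere of $\mathbb R^m$, with $\zeta\le1/2$, and suppose that $h_{\mathcal K}\le\beta$ on $Y$. Then the following hold for all $b$.*

*(i) $v(\mathcal K,b)\ge(1-\zeta)\|b\|/\beta$.*

*(ii) If also $h_{\mathcal K}\ge\alpha>2\zeta\beta$ on $Y$, then $v(\mathcal K,b)\le\|b\|/(\alpha-2\zeta\beta)$.*

*Proof.* The set $B=\{(\operatorname{tr}(A_iX))_{i\le m}: X\in\mathcal K,\ \operatorname{tr}(CX)\le1\}$ is compact, convex and contains $0$. Its support function is $h_{\mathcal K}$ and its gauge is $v(\mathcal K,\cdot)$. Let $\rho$ be the largest norm of a point of $B$. Then $h_{\mathcal K}$ is $\rho$-Lipschitz, so $\rho\le\beta+\zeta\rho$. This proves (i) and gives $\rho\le2\beta$. In case (ii), $h_{\mathcal K}\ge\alpha-2\zeta\beta$ on the whole sphere, so $B$ contains the ball of that radius. ∎

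Since $m$ is fixed, $Y$ does not depend on $n$. It therefore suffices to estimate $h_{\mathcal K}(y)$ w.h.p. for each fixed unit $y$. When $y$ is fixed we write $A=A(y)$.

**Lemma 2.** *Fix $\lambda,\nu\ge0$, $\eta>0$ and a unit vector $y$. W.h.p., every unit vector $x\ge0$ satisfies*
$$
\lambda\|Mx\|-\nu\,x^TAx\ \ge\ \Big(\lambda-\sqrt{\lambda^2/2+\nu^2}-\eta\Big)\sqrt n .
$$

*Proof.* For unit vectors $u$ and $x\ge0$, let
$$
X_{x,u}=\lambda u^TMx-\nu x^TAx,\qquad Y_{x,u}=\lambda g^Tu+\sqrt{\lambda^2+2\nu^2}\ \tilde g^Tx,
$$
where $g,\tilde g$ are independent standard Gaussian vectors. We have
$$
\|ux^T-u'x'^T\|_F^2\le\|u-u'\|^2+\|x-x'\|^2,\qquad \|xx^T-x'x'^T\|_F^2\le2\|x-x'\|^2,
$$
with equality when $x=x'$. Also $\min_x\tilde g^Tx\ge-\|(-\tilde g)_+\|$, and this norm has mean at most $\sqrt{n/2}$. Gordon's inequality gives
$$
\mathbb E\min_x\max_uX_{x,u}\ge\lambda(\sqrt n-1)-\sqrt{\lambda^2+2\nu^2}\sqrt{n/2}.
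$$
The min-max is an $O(1)$-Lipschitz function of the Gaussian entries, so concentration completes the proof. ∎

Taking $\lambda=1$, $\nu=0$ and noting that $1-1/\sqrt2>1/4$, we obtain w.h.p.
$$
\|Mx\|\ge\tfrac14\sqrt n\,\|x\|\qquad\text{for all }x\ge0.\tag{2.1}
$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. The following statements hold.*

*(i) W.h.p., $(1-\varepsilon)\varphi^{-5/2}\sqrt n\,\|b\|\le v_p(b)\le(1+\varepsilon)\varphi^{-5/2}\sqrt n\,\|b\|$ for all $b$.*

*(ii) A randomized algorithm computes, in $O_{m,\varepsilon}(n^2)$ real arithmetic operations, $O_{m,\varepsilon}(1)$ nonnegative vectors $x$ with the following property. W.h.p., the cone $\mathcal K$ generated by their matrices $xx^T$ satisfies $v(\mathcal K,b)\le(1+\varepsilon)v_p(b)$ for all $b$.*

*Proof.* Fix $\eta>0$ and a unit $y$. Apply Lemma 2 with $\lambda=2\sqrt\varphi$ and $\nu=1$, using $2\varphi+1=\varphi^3$ and $2-\varphi=\varphi^{-2}$. For a unit $x\ge0$ and $w=\|Mx\|/\sqrt n$, it gives
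$$
x^TAx/\sqrt n\le2\sqrt\varphi\,w-\varphi^{-3/2}+\eta\le\varphi^{5/2}w^2+\eta\le(\varphi^{5/2}+16\eta)w^2,
$$
where the last step uses (2.1). Hence $h_{\mathcal{CP}^n}(y)\le(\varphi^{5/2}+16\eta)/\sqrt n$ w.h.p.

We now construct, with $O_\eta(1)$ matrix-vector products, a unit vector $x\ge0$ such that w.h.p.
$$
x^TAx\ge(\varphi^{5/2}-\eta)\,x^TCx/\sqrt n.\tag{2.2}
$$
Doing this for each $y$ in a fine net proves both statements, by Lemma 1.

*The iteration.* Let $\sigma=\varphi^{-3/2}$ and $\gamma=\sqrt2/\varphi$, so that $\sigma^2+\gamma^2=1$. Fix a number of steps $\ell$ and start from $x_1=q_1=e_1$.

At step $j$ we have orthonormal vectors $q_1,\dots,q_j$ whose span contains $x_j$, and orthonormal vectors $r_1,\dots,r_{j-1}$. Let $\Pi_j$ be the projector onto $\{q_1,\dots,q_j\}^\perp$. Let $r_j$ be the normalized component of $Mq_j$ orthogonal to $r_1,\dots,r_{j-1}$. With fresh standard Gaussian vectors $a_j',g_j'$, put
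$$
a_j=\sqrt2\,\Pi_jAq_j+(I-\Pi_j)a_j',\qquad g_j=\Pi_jM^Tr_j+(I-\Pi_j)g_j'.
$$
Let $\xi^j\in\mathbb R^\ell$ be the coordinate vector of $x_j$ in $q_1,\dots,q_j$, padded with zeros. Set
$$
z(\xi)=\sum_i\xi_i(\sigma a_i-\gamma g_i),\qquad x_{j+1}=z(\xi^j)_+/\|z(\xi^j)_+\|.
$$
The denominator is nonzero w.h.p., by (2.4) below. Let $q_{j+1}$ be the normalization of $\Pi_jx_{j+1}$, or any unit vector in the range of $\Pi_j$ if $\Pi_jx_{j+1}=0$.

*Its distribution.* Let $\Pi_j'$ be the projector onto $\{r_1,\dots,r_j\}^\perp$. Condition on everything revealed before step $j$, which determines $q_j$. By induction, $\Pi_{j-1}A\Pi_{j-1}$ and $\Pi'_{j-1}M\Pi_{j-1}$ are then independent standard Gaussian matrices on the corresponding subspaces. Indeed, step $j$ reveals one row and one column of each, and leaves the remaining blocks independent and Gaussian.

It follows that the $a_j$ and $g_j$ are i.i.d. standard Gaussian vectors, and that $q_j$ is independent of $a_i,g_i$ for $i\ge j$. Moreover, $q_j^TAq_j\sim N(0,1)$ and $r_j^TMq_j\sim\chi_{n-j+1}$. For $i<j$ we have
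$$
q_i^TAq_j=a_i^Tq_j/\sqrt2,\qquad r_i^TMq_j=g_i^Tq_j,\qquad r_j^TMq_i=0 .
$$
For $i\ge j$, the numbers $a_i^Tq_j$ and $g_i^Tq_j$ are standard normal. Thus $x=x_\ell$ satisfies
$$
x^TAx=\sqrt2\sum_i\xi^\ell_i\,a_i^Tx+O(1),\qquad r_i^TMx=\sqrt n\,\xi_i^\ell+g_i^Tx+O(1),\tag{2.3}
$$
where the error terms are bounded in probability. Also $Mx$ lies in the span of $r_1,\dots,r_\ell$.

*Its limit.* By the uniform law of large numbers, the following limits hold in probability, uniformly over unit vectors $\xi,\xi'\in\mathbb R^\ell$:
$$
\tfrac2n\,z(\xi)_+^Tz(\xi')_+\to f(\xi^T\xi'),\qquad
\tfrac2n\,a_i^Tz(\xi)_+\to\sigma\xi_i,\qquad
\tfrac2n\,g_i^Tz(\xi)_+\to-\gamma\xi_i .\tag{2.4}
$$
Here $f(\cos\omega)=\cos\omega+(\sin\omega-\omega\cos\omega)/\pi$. The function $f$ is continuous and increasing, with $f(1)=1$ and $f(\rho)>\rho$ on $[0,1)$.

The overlaps $\rho_j=x_j^Tx_{j+1}=(\xi^j)^T\xi^{j+1}$ satisfy $\rho_1\ge0$ and $\rho_{j+1}=f(\rho_j)+o(1)$. So for a large constant $\ell$, the overlap $\rho_{\ell-1}$ is w.h.p. as close to $1$ as we wish. Substituting (2.4) into (2.3) gives
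$$
x^TAx/\sqrt n=\sigma\rho_{\ell-1}+o(1),\qquad \|Mx\|/\sqrt n=\|\xi^\ell-\varphi^{-1}\xi^{\ell-1}\|+o(1).
$$
These are arbitrarily close to $\varphi^{-3/2}$ and $1-\varphi^{-1}=\varphi^{-2}$, respectively. This proves (2.2). ∎

## 3 Uniform inner approximation schemes

One family of cones covers both the uniform and the problem-dependent constructions.

**Definition 1.** Let $U\in\mathbb R_+^{t\times n}$ have row sums one, and let $1\le s\le t$. We denote by $\mathcal K_s(U)$ the cone generated by the matrices $xx^T$, where $x$ is a convex combination of at most $s$ rows of $U$. We also put $\Lambda(t,s)=s\log(et/s)$.

The cone $\mathcal K_1(U)$ is the usual polyhedral approximation. The cone $\mathcal K_2(U)$ is $\mathrm{SDD}^G_+(U)$ for the complete graph, and contains it for every other graph. The cases $s=3,4$ are the extensions to larger blocks suggested in [13, Section 2].

In this section $t\ge n$ and $s$ may depend on $n$, and $\Lambda=\Lambda(t,s)$. Note that $\binom ts\le e^\Lambda$ and $\Lambda\ge\log n$. If $\Lambda\le\delta n$, then $s\le\delta t$, and so $\Lambda/s\ge\log(1/\delta)$.

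**Lemma 3.** *For each $\eta\in(0,1/10)$ there is $\delta>0$ with the following property. Let $U$ have $t\ge n$ rows and be independent of the matrices (1.2), let $\Lambda\le\delta n$, and fix a unit $y$. W.h.p., every unit vector $x$ in the span of at most $s$ rows of $U$ satisfies*
$$
(1-\eta)n\le x^TCx\le(1+\eta)n,\qquad x^TAx\le(1+\eta)\sqrt{2\Lambda}.
$$

*Proof.* Condition on $U$. We must consider at most $e^\Lambda$ subspaces, each of dimension at most $s$. Apply the first two facts of Section 1.1 to the restrictions of $A$ and $M$ to each subspace, with $\tau=(1+\eta/2)\sqrt{2\Lambda}$. The total failure probability is at most $3e^{\Lambda-\tau^2/2}\le3e^{-\eta\Lambda}\to0$. For small $\delta$ we have $\sqrt{2s}+\tau\le(1+\eta)\sqrt{2\Lambda}$ and $\sqrt s+\tau\le\eta\sqrt n/3$, which gives the result. ∎

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following statements hold whenever $t\ge n$ and $\Lambda\le\delta n$.*

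*(i) If $U$ has $t$ rows and is independent of the matrices (1.2), then w.h.p., for all $b$,*
$$v(\mathcal K_s(U),b)\ge(1-\varepsilon)\,n\|b\|/\sqrt{2\Lambda}.$$

*(ii) There is a deterministic $U$ with $t$ rows such that w.h.p., for all $b$,*
$$v(\mathcal K_s(U),b)\le(1+\varepsilon)\,n\|b\|/\sqrt{2\Lambda}.$$

*Proof.* Take $\eta$ small in terms of $\varepsilon$, and then $\delta$ small. Lemma 3 gives $h_{\mathcal K_s(U)}(y)\le\frac{1+\eta}{1-\eta}\sqrt{2\Lambda}/n$, so (i) follows from Lemma 1.

For (ii), let $p=\lfloor n/s\rfloor$ and $r=\lfloor t/s\rfloor$. Both are large when $\delta$ is small, and $\log r\le2\delta p$. There are $r$ nonnegative unit vectors in $\mathbb R^p$ with pairwise inner products at most $\eta$. To see this, take the normalized indicators of $r$ independent random subsets of size $\lfloor\eta p/2\rfloor$. By Hoeffding's inequality, a given pair fails with probability at most $e^{-c_\eta p}$ for some $c_\eta>0$. There are fewer than $e^{4\delta p}$ pairs.

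Place a copy of these vectors in each of $s$ disjoint blocks of coordinates, obtaining vectors $u_{ij}$ with $i\le s$ and $j\le r$. Rescaled, and repeated if necessary, they form the rows of $U$.

For $J\in\{1,\dots,r\}^s$, consider the unit vector $x_J=s^{-1/2}\sum_iu_{i,J_i}$. If $J$ and $J'$ differ in $\ell$ places, then $0\le x_J^Tx_{J'}\le1-(1-\eta)\ell/s$. Hence
$$
\mathbb E(x_J^TAx_J-x_{J'}^TAx_{J'})^2=2-2(x_J^Tx_{J'})^2\ge2(1-\eta)\ell/s .
$$
The right side is the variance of the corresponding increment of $\sqrt{(1-\eta)/s}\,\sum_ig_{i,J_i}$, where the $g_{ij}$ are i.i.d. standard normal. By Sudakov–Fernique, for small $\delta$,
$$
\mathbb E\max_Jx_J^TAx_J\ge\sqrt{(1-\eta)s}\ \mathbb E\max_{j\le r}g_{1j}\ge(1-\eta)\sqrt{2\Lambda}.
$$
The maximum is $1$-Lipschitz in $A$, and $\Lambda\to\infty$. Together with Lemma 3, this gives $h_{\mathcal K_s(U)}(y)\ge\frac{1-2\eta}{1+\eta}\sqrt{2\Lambda}/n$ w.h.p. Now apply Lemma 1(ii). ∎

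The cases $s=1$ and $s=2$ are the first two rows of the table in Section 1.

## 4 Problem-dependent inner approximation schemes

### 4.1 Schemes that subdivide edges

We say that $U$ is obtained from $U^0$ by $N$ *subdivisions* if $N$ rows are appended one at a time, each on a segment between two earlier rows. Rows may also be deleted. The choices may depend on the instance in any way, even on its optimal solution.

This covers the edge bisection of [4] and both schemes of [13, Section 4], where $U^0=I$. It also covers the addition of independent random vertices proposed in [13], because those can be included in $U^0$ from the start.

**Corollary 1.** *Let $U^0$ have $t\ge n$ rows and be independent of the matrices (1.2). Let $N+2\le t$ and $\Lambda=\Lambda(t,N+2)$.*

*(i) Let $\varepsilon,\delta$ be as in Theorem 2, and suppose $\Lambda\le\delta n$. W.h.p., for all $b$, all $U$ obtained from $U^0$ by $N$ subdivisions and all graphs $G$,*
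$$v(\mathrm{SDD}^G_+(U),b)\ge(1-\varepsilon)\,n\|b\|/\sqrt{2\Lambda}.$$

*(ii) For each $\rho>1$ there is $c_\rho>0$ such that w.h.p. all these values exceed $\rho\,v_p(b)$ in each of two cases: $N=0$ and $t\le e^{c_\rho n}$; or $U^0=I$ and $N\le c_\rho n$.*

*Proof.* Let $x$ lie on an edge, and trace its construction back to $U^0$. This gives a connected directed graph with $q$ sources, which are rows of $U^0$, and $p\le N+1$ other nodes, each with two incoming arcs. Connectedness gives $2p\ge p+q-1$, so $q\le N+2$. Thus $\mathrm{SDD}^G_+(U)\subseteq\mathcal K_{N+2}(U^0)$, and (i) follows from Theorem 2.

In both cases of (ii), $\Lambda/n$ is as small as we like once $c_\rho$ is small. So (ii) follows from (i) and Theorem 1. ∎

### 4.2 The forgetfulness scheme

We recall Scheme 2 of [13]. All programs are solved exactly, and the thresholds and size cap of the implementation in [13] are omitted.

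> **Forgetfulness scheme.** Let $G^0$ be the complete graph on $e_1,\dots,e_n$. For $j=0,1,\dots$, do the following.
>
> **Step 1.** Solve (1.1) over the cone of $G^j$, with value $v_j$. Write an optimal solution as
> $$X^j=\sum_u\lambda_u\,uu^T+\sum_e\gamma_e\,w_ew_e^T,\qquad\lambda_u,\gamma_e\ge0,\tag{4.1}$$
> where $u$ ranges over the vertices of $G^j$ and $w_e$ is a point on the edge $e$.
>
> **Step 2.** Form $G^{j+1}$ from $G^0$ by adding the points $w_e$ with $\gamma_e>0$ and joining each of them to $e_1,\dots,e_n$.

The old vertices in (4.1) are discarded, which is why monotonicity is not automatic. Points on the edges of $G^j$ have at most $j+2$ nonzero entries.

The iterates depend on the data in a complicated way. We avoid tracking them by showing that *every* sparse vector has a good outgoing edge, for *every* dual vector.

**Lemma 4.** *For each $\eta\in(0,1/10)$ there is $\delta>0$ with the following property. Let $1\le s\le\delta n$ and $L=\log(en/s)$. W.h.p., for every unit $x\in\mathbb R^n$ with at most $s$ nonzero entries and every unit $y\in\mathbb R^m$, there is an index $i$ outside the support of $x$ such that*
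$$
(A(y)x)_i\ge(1-\eta)\sqrt L,\qquad A(y)_{ii}\ge0,\qquad(Cx)_i\le0.
$$

*Proof.* By taking $\delta$ small we may assume that $\theta=s/n$ is small and $L$ is large. Fix a set $S$ of $s$ coordinates, a unit vector $x'$ supported in $S$, and a unit vector $y'$. Call $i\notin S$ *good* if
$$
(A(y')x')_i\ge(1-\eta/2)\sqrt L,\qquad A(y')_{ii}\ge1,\qquad(Cx')_i/\|Mx'\|\le-1 .
$$
As $i$ ranges outside $S$, all the variables on the left are independent centered Gaussians, with variances $1/2$, $1$ and $1$. For the third variable this is seen by conditioning on the columns of $M$ indexed by $S$.

So the indices are good independently, each with probability at least $e^{-(1-\eta/2)L}$. The expected number of good indices is at least $se^{\eta L/2}/6$. By Chernoff's bound, there are more than $3s$ of them except with probability $\exp(-se^{\eta L/2}/48)$.

Let $S$ vary, and let $x'$ and $y'$ range over $\theta$-nets of their spheres. The number of triples is at most $e^{sL}(3/\theta)^{s+m}\le e^{\kappa sL}$. Since $L$ is large and $sL\ge\log n$, w.h.p. every triple has more than $3s$ good indices.

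W.h.p. we also have $\|C\|\le5n$, $\|A_j\|\le2\sqrt n$ and $\sum_i(A_j)_{ii}^2\le2n$ for every $j$. In addition, $\|Mx'\|\ge\sqrt n/2$ for all $x'$ above, by Lemma 3 with $U=I$.

Given $x$ and $y$, choose $S$ containing the support of $x$, and net points $x',y'$ within distance $\theta$ of $x,y$. The three vectors
$$
A(y)x-A(y')x',\qquad \operatorname{diag}A(y-y'),\qquad n^{-1/2}C(x-x')
$$
have norm at most $\kappa\theta\sqrt n$. Each therefore has at most $4\kappa^2\theta^2n\le s$ entries larger than $1/2$ in absolute value. Some good index avoids all these entries, and it satisfies the three required inequalities. ∎

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there are $\delta>0$ and $k_0$ with the following property. Let $k=k(n)$ satisfy $k_0\le k\le\delta n$. W.h.p., the following statements hold for all $b\neq0$ and all choices made in Step 1.*

*(i) The programs for $j=0,\dots,k$ are feasible, and $v_0>v_1>\dots>v_k$.*

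*(ii) We have*
$$
(1-\varepsilon)\frac{n\|b\|}{\sqrt{2k\log(n/k)}}\le v_k\le(1+\varepsilon)\frac{n\|b\|}{\sqrt{2k\log(n/k)}}.
$$

*Proof.* Take $\eta$ small in terms of $\varepsilon$, and put $s=k+2$ and $L=\log(en/s)$. The ratio $sL/(k\log(n/k))$ is arbitrarily close to one when $k_0$ is large and $\delta$ is small. The cone of $G^k$ lies in $\mathcal K_s(I)$, so Theorem 2(i) gives the lower bound in (ii).

Assume from now on the conclusion of Lemma 4, and the bounds on $x^TCx$ from Lemma 3 with $U=I$.

The vectors $((A_1)_{ii},\dots,(A_m)_{ii})$, $i\le n$, are i.i.d. standard Gaussian. W.h.p. they meet every open orthant, and hence positively span $\mathbb R^m$. Every cone in the scheme contains all the matrices $e_ie_i^T$. Hence every program is feasible and has a compact dual feasible set. The dual is strictly feasible because $C\succ0$.

So there is a dual optimal solution $y^j$, with $b^Ty^j=v_j>0$, such that $Q_j=C-A(y^j)$ satisfies $w^TQ_jw\ge0$ on every edge of $G^j$. In particular, $\|y^j\|\ge v_j/\|b\|$.

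Let $j\le k$, let $u$ be a vertex of $G^j$, and put $x=u/\|u\|$. Lemma 4, applied to $x$ and $y^j/\|y^j\|$, gives an index $i$ with
$$
(Q_jx)_i\le-(1-\eta)\sqrt L\,\|y^j\|,\qquad(Q_j)_{ii}\le(1+\eta)n .
$$
The segment $[u,e_i]$ is an edge of $G^j$. Thus, for all $\tau\ge0$,
$$
0\le(x+\tau e_i)^TQ_j(x+\tau e_i)\le x^TQ_jx-2\tau(1-\eta)\sqrt L\,\|y^j\|+\tau^2(1+\eta)n .
$$
Minimizing over $\tau$, we obtain
$$
u^TQ_ju\ge\frac{(1-\eta)^2L\,v_j^2}{(1+\eta)\,n\|b\|^2}\,\|u\|^2>0\qquad\text{for every vertex $u$ of $G^j$.}\tag{4.2}
$$

Now $\operatorname{tr}(Q_jX^j)=0$, and every term of (4.1) has a nonnegative inner product with $Q_j$. So (4.2) forces $\lambda_u=0$ for all $u$. Consequently $X^j$ is a conic combination of matrices $ww^T$ in which every $w$ is a vertex of $G^{j+1}$.

For $j<k$, we apply (4.2) at level $j+1$ to these vertices and sum:
$$
v_j-v_{j+1}=\operatorname{tr}(Q_{j+1}X^j)\ge\frac{(1-\eta)^2L\,v_{j+1}^2}{(1+\eta)\,n\|b\|^2}\operatorname{tr}(X^j).
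$$
This proves (i).

The vectors $w$ have at most $s$ nonzero entries, so $v_j=\operatorname{tr}(CX^j)\le(1+\eta)n\operatorname{tr}(X^j)$. In terms of
$$
r_j=\frac{1+\eta}{1-\eta}\cdot\frac{n\|b\|}{\sqrt L\,v_j},
$$
we get $1-r_j/r_{j+1}\ge r_{j+1}^{-2}$, that is, $r_{j+1}-1/r_{j+1}\ge r_j>0$. Hence $r_{j+1}>1$ and
$$
r_{j+1}^2\ge r_j^2+2-r_{j+1}^{-2}.
$$
This gives first $r_j^2\ge j$, and then $r_k^2\ge2k-1-\log k$. The upper bound in (ii) follows. ∎

By passing to a basic optimal solution in the coefficients of (4.1), one can always arrange that at most $m$ of them are nonzero. Each $G^j$ then has at most $n+m$ vertices, and $k$ iterations make at most $mk$ subdivisions.

Let $k\to\infty$ with $k=o(n)$. By Corollary 1(i), no scheme that makes $mk$ subdivisions from $U^0=I$ improves on $v_k$ by more than a factor $\sqrt m+o(1)$. For $m=1$, the forgetfulness scheme is therefore optimal including the leading constant.

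At $k=\lfloor\delta n\rfloor$, Theorems 1 and 3 give $v_k=O(v_p(b))$. By Corollary 1(ii), this number of subdivisions has the smallest possible order.

## 5 The relative gap

It remains to estimate $v_{dn}$. The relevant scale is
$$
d=\lceil n^{4/5}(\log n)^{1/5}\rceil,\qquad\text{so that}\qquad d^{5/2}\asymp n^2\sqrt{\log n}.\tag{5.1}
$$
The key step is to show that a doubly nonnegative matrix cannot concentrate on a random $d$-dimensional subspace unless the sum of its entries is large. Our certificate is the adjacency matrix of a random geometric graph. Spectra of such graphs are studied in [17], and decoupling is applied to kernel matrices in [15].

We need Rudelson's inequality in the form of [20, Theorem 5.48]. For i.i.d. random vectors $Z_1,\dots,Z_n$,
$$
\Big(\mathbb E\Big\|\sum_iZ_i\otimes Z_i\Big\|\Big)^{1/2}\le\sqrt n\,\|\mathbb E\,Z_1\otimes Z_1\|^{1/2}+\kappa\Big(\log n\cdot\mathbb E\max_i\|Z_i\|^2\Big)^{1/2}.\tag{5.2}
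$$
The dimension does not appear, so (5.2) extends to separable Hilbert spaces by finite-dimensional approximation.

**Lemma 5.** *Let $P$ be the projector onto a uniformly random $d$-dimensional subspace of $\mathbb R^n$. W.h.p., every $X\in\mathcal{DN}^n$ satisfies*
$$
\operatorname{tr}(PX)\le\frac12\operatorname{tr}(X)+\frac{5\sqrt d}{n\sqrt{\log n}}\operatorname{tr}(EX).
$$

*Proof.* Realize $P$ as the projector onto the column space of an $n\times d$ standard Gaussian matrix $\Gamma$. Normalize the rows of $\Gamma$ to obtain a matrix $V$, whose rows $u_1,\dots,u_n$ are i.i.d. uniform on the sphere. Since $\log n\ll d\ll n$, we have $\|\Gamma^T\Gamma/n-I\|\to0$, and all rows of $\Gamma$ have norm $(1+o(1))\sqrt d$. Therefore
$$
\|(d/n)VV^T-P\|\to0\quad\text{in probability.}\tag{5.3}
$$

For independent uniform unit vectors $u,u'\in\mathbb R^d$, put $z=\sqrt d\,u^Tu'$. This variable is sub-Gaussian, with mean $0$ and variance $1$. Its density is proportional to $(1-z^2/d)^{(d-3)/2}$, and is $1+o(1)$ times the normal density on $|z|\le\log n$. Define
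$$
T=\tfrac15\sqrt{\log n},\qquad q=\mathbb P(z\le-T),\qquad f(z)=q^{-1}\mathbf 1_{\{z\le-T\}},\qquad\mu=-\mathbb E[zf(z)].
$$
Then $q\ge n^{-1/50-o(1)}$ and $\mu\ge T$.

The kernel $\psi(u,u')=f(z)-1+\mu z$ is orthogonal to $1$ and to $z$, and $\mathbb E\psi^2=1/q-1-\mu^2$. In particular, $\mathbb E\psi^2\le1/q$ and $\mu^2\le1/q$.

Let $\Psi$ be the integral operator with kernel $\psi$ on $L^2$ of the sphere. By the Funk–Hecke formula, it acts by a scalar on the spherical harmonics of each degree, and it vanishes in degrees $0$ and $1$. Each remaining space of harmonics has dimension at least $d^2/2$. The squared Hilbert–Schmidt norm of $\Psi$ is at most $1/q$, so
$$
\|\Psi\|\le\sqrt2/(d\sqrt q).\tag{5.4}
$$

Let $H$ have zero diagonal and off-diagonal entries $\psi(u_i,u_j)$. Let $H'=(\psi(u_i,u_j'))_{i,j\le n}$, where the $u_j'$ are independent copies of the $u_j$. For a uniformly random set $S$ of indices, $H$ is four times the average of its restrictions to $S\times S^c$. Each restriction is distributed as a submatrix of $H'$. Hence $\mathbb E\|H\|\le4\,\mathbb E\|H'\|$.

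Given the $u_j'$, the rows of $H'$ are i.i.d. Their second moment matrix $\Sigma$ is the Gram matrix of the functions $Z_j=\psi(\cdot,u_j')\in L^2$. Since $|\psi|\le2/q+|z|/\sqrt q$, we have $\mathbb E\max_{i,j}(H'_{ij})^2\le\kappa q^{-2}\log n$. Applying (5.2) to the rows and then averaging over the $u_j'$ gives
$$
\mathbb E\|H'\|\le\sqrt n\,(\mathbb E\|\Sigma\|)^{1/2}+\kappa\sqrt n\,q^{-1}\log n .
$$
Next, $\|\Sigma\|=\|\sum_jZ_j\otimes Z_j\|$, where $\mathbb E\,Z_j\otimes Z_j=\Psi^2$ and $\|Z_j\|^2\le1/q$. A second application of (5.2) gives
$$
(\mathbb E\|\Sigma\|)^{1/2}\le\sqrt n\,\|\Psi\|+\kappa\sqrt{q^{-1}\log n}.
$$
With (5.4), we conclude that
$$
\mathbb E\|H\|\le\kappa\Big(\frac n{d\sqrt q}+\frac{\sqrt n\log n}q\Big)\le n^{0.52+o(1)}.\tag{5.5}
$$

Finally, let $W$ have zero diagonal and off-diagonal entries $f(\sqrt d\,u_i^Tu_j)\ge0$. By the definition of $\psi$,
$$
W=E-\mu\sqrt d\,VV^T+(\mu\sqrt d-1)I+H .
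$$
Put $\beta=\mu n/\sqrt d$, so that $\beta\ge n^{0.6-o(1)}$ and $\mu\sqrt d=\beta d/n=o(\beta)$. By (5.3) and (5.5), w.h.p. $W=E-\beta P+R$ with $\|R\|\le\beta/2$. For $X\in\mathcal{DN}^n$ it follows that
$$
0\le\operatorname{tr}(WX)\le\operatorname{tr}(EX)-\beta\operatorname{tr}(PX)+\tfrac\beta2\operatorname{tr}(X).
$$
Dividing by $\beta\ge Tn/\sqrt d$ completes the proof. ∎

**Theorem 4.** *There are $c,\kappa>0$ such that w.h.p., for all $b$,*
$$
c\,n^{1/5}(\log n)^{3/10}\|b\|\le v_{dn}(b)\le\kappa\,n^{1/5}(\log n)^{3/10}\|b\| .
$$

*Proof.* By Lemma 1 and (5.1), it suffices to show that $h_{\mathcal{DN}^n}(y)\asymp n/d^{3/2}$ w.h.p. for each fixed unit $y$, with constants independent of $y$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $C$. Szarek [19, Theorem 1.2] proved that, for $2\le j\le n/2$, the bounds $cj^2/n\le\lambda_j\le\kappa j^2/n$ hold with probability at least $1-\kappa e^{-cj^2}$. A union bound, and monotonicity for $j>n/2$, show that w.h.p.
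$$
\lambda_d\le\kappa d^2/n,\qquad\lambda_j\ge cj^2/n\quad\text{for all }j\ge d.\tag{5.6}
$$
Let the columns of $F$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$. The projector $P=FF^T$ is uniformly distributed.

*Lower bound on $h$.* The matrix $F^TAF$ is a standard symmetric Gaussian matrix of order $d$. Let $\Pi$ project onto the eigenvectors of its $\lfloor d/2\rfloor$ largest eigenvalues, and put $P'=F\Pi F^T$. By the semicircle law and (5.6), w.h.p.
$$
\operatorname{tr}(AP')\ge cd^{3/2},\qquad\operatorname{tr}(CP')\le\kappa d^3/n .
$$
The law of $(C,A)$ is invariant under simultaneous orthogonal conjugation, so $P'$ is a uniformly random projector of rank $\lfloor d/2\rfloor$. For a fixed unit $u$, the number $u^TP'u$ is within $\tau:=\kappa\sqrt{d\log n}/n$ of its mean with probability at least $1-n^{-3}$ [8, Lemma 2.2]. Taking $u=(e_i\pm e_j)/\sqrt2$ shows that w.h.p. $|P'_{ij}|\le\tau$ for all $i\ne j$. Thus $X=P'+\tau E$ is doubly nonnegative.

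W.h.p. $\operatorname{tr}(CE)\le2n^2$ and $|\operatorname{tr}(AE)|\le n\log n$. By (5.1), it follows that $\operatorname{tr}(CX)\le\kappa d^3/n$ and $\operatorname{tr}(AX)\ge cd^{3/2}$. Hence $h_{\mathcal{DN}^n}(y)\ge cn/d^{3/2}$.

*Upper bound on $h$.* By (2.1), $\|Mx\|\ge1/4$ on the simplex. By separation, there is a unit vector $u$ such that every entry of $p=M^Tu$ is at least $1/4$. Since $C\succeq pp^T$, every $X\in\mathcal{DN}^n$ satisfies
$$
\operatorname{tr}(CX)\ge p^TXp\ge\operatorname{tr}(EX)/16 .
$$
Also $C\succeq c(d^2/n)(I-P)$ by (5.6). Combining these two facts with Lemma 5 and (5.1), we find that for all $X\in\mathcal{DN}^n$,
$$
\frac12\operatorname{tr}(X)\le\operatorname{tr}((I-P)X)+\frac{5\sqrt d}{n\sqrt{\log n}}\operatorname{tr}(EX)\le\kappa\,\frac n{d^2}\operatorname{tr}(CX).\tag{5.7}
$$
Let $B=(C+(d^2/n)I)^{-1/2}$. Then (5.7) gives
$$
\operatorname{tr}(AX)\le\|BAB\|\operatorname{tr}(B^{-2}X)\le\kappa\|BAB\|\operatorname{tr}(CX).
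$$
We have $\|B\|^2\le n/d^2$ and, by (5.6),
$$
\|B\|_F^2\le d\cdot\frac n{d^2}+\kappa\sum_{j>d}\frac n{j^2}\le\frac{\kappa n}d .
$$
For a standard Gaussian matrix $\Gamma$, Chevet's inequality [12] gives $\mathbb E\|B\Gamma B\|\le2\|B\|\|B\|_F$. The matrix $A$ is independent of $B$ and is distributed as $(\Gamma+\Gamma^T)/2$. So, conditionally on $C$, the norm $\|BAB\|$ has mean at most $\kappa n/d^{3/2}$. It is $(n/d^2)$-Lipschitz in $\Gamma$, and concentration gives $h_{\mathcal{DN}^n}(y)\le\kappa n/d^{3/2}$ w.h.p. ∎

The relative gap of an upper bound $v$, as defined in [13], is $(v-v_{dn}(b))/v_{dn}(b)$. Theorems 1, 3 and 4 determine the order of its smallest possible value.

**Corollary 2.** *The following statements hold w.h.p., for all $b\ne0$.*

*(i) Every inner approximation of $\mathcal{CP}^n$, of any size and however it depends on the instance, has relative gap at least $c\,(n/\log n)^{3/10}$.*

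*(ii) For a suitable constant $\delta>0$, the forgetfulness scheme has relative gap at most $\kappa\,(n/\log n)^{3/10}$ after $\lfloor\delta n\rfloor$ iterations.*

*Proof.* Every inner approximation has value at least $v_p(b)$, and $v_p(b)/v_{dn}(b)\asymp(n/\log n)^{3/10}$ by Theorems 1 and 4. This proves (i). Statement (ii) follows from Theorem 4 and Theorem 3 with $\varepsilon=1/2$. ∎

This separates the two contributions to the gap for large $n$. After $\lfloor\delta n\rfloor$ iterations, the forgetfulness scheme contributes a bounded factor, and all the growth comes from the doubly nonnegative bound.
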